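\documentclass[twoside,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A stochastic multilevel algorithm for binarizing depth-scaled residual networks at unchanged width and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary weights make deep neural networks cheap to store, and in experiments a binary residual network often comes close to the floating-point network of the same size. Stationarity guarantees for training algorithms do not say whether a good binary network of that size exists. In this paper, we answer this question for fully connected residual networks with $L$ blocks, even width $n\ge 8$, residual branches scaled by $1/L$, weight matrices and biases of bounded norm, and ReLU, GELU or SiLU activation. We propose a stochastic multilevel binarization (SMB) algorithm, which uses no data. It returns a network of the same width and depth in which every weight matrix is a sign matrix times one scalar, while biases and activations remain real. At each input of bounded norm, the root mean square error is $\mathcal{O}(L^{-1/2})$, with a constant independent of $n$. For ReLU, large $n$ and $L\le\sqrt n$, we prove a matching worst-case lower bound under Gaussian inputs. It holds for all binary networks of this size, and for every other encoding with a bounded number of bits per weight.
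\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}

The memory used by a deep neural network (DNN) is dominated by its weight matrices. Quantization reduces it by storing each weight with fewer bits. In the extreme case a layer keeps only the signs of its weights and one common magnitude \citep{CBD,RORF}, so that almost all multiplications become additions.

Training such a network is a non-convex problem with a discrete constraint. BinaryConnect \citep{CBD} evaluates gradients at the binarized weights, and BinaryRelax \citep{Yin} imposes the constraint gradually. The stochastic three-block alternating minimization (STAM) algorithm of \citet{BLZ} trains a floating-point network and a binary network together, and its analysis gives an $\epsilon$-stationary point after $\mathcal{O}(\epsilon^{-4})$ iterations. For the residual network ResNet-18 \citep{HZRS} on CIFAR-10, that paper reports test accuracies of $95.49\%$ in floating point and $94.52\%$ for STAM with relaxed binary weights. Projecting the iterates of ordinary stochastic gradient descent gives only $37.27\%$.

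These numbers suggest that a residual network has a good binary counterpart of the same size, although rounding does not find it. A stationarity theorem cannot confirm this, since it does not compare the binary optimum with the floating-point one.

\subsection{Problem formulation and motivation}

The three-block model of \citet{BLZ} is
\begin{equation}\label{model}
\min_{W,\tilde W}\ \frac{\lambda}{2}\|W-\tilde W\|_F^2+\cL(W)+\mathcal{I}_{\cQ}(\tilde W).
\end{equation}
Here $\cL$ is the loss, and the indicator function forces each weight matrix of $\tilde W$ to lie in
\[
\cQ=\{sZ:\ s>0,\ Z\in\{-1,+1\}^{n\times n}\}.
\]
The two networks in \eqref{model} have exactly the same architecture. The binary one has no additional neurons or layers, no zero weights, and only one magnitude per matrix. We ask how well it can reproduce the floating-point network under these conditions.

We study residual networks $F(x)=x^{L_0}$ given by $x^0=x\in\R^n$ and
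\begin{equation}\label{resnet}
x^{l}=x^{l-1}+a_lf_l(x^{l-1}),\qquad f_l(x)=U_l\,\sigma(V_lx+c_l),\qquad l=1,\dots,L_0,
\end{equation}
where $U_l,V_l\in\R^{n\times n}$, $c_l\in\R^n$, and $\sigma$ acts coordinatewise. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Let $\cF_{n,L}$ be the class of such networks with $L_0=L$, $a_l=1/L$ and $\|U_l\|,\|V_l\|,\|c_l\|\le1$. This is the depth scaling of neural differential equations \citep{CRBD}, but we assume no regularity of the weights in $l$.

A \emph{binary block} is a map
\[
x\mapsto x+\tilde U\sigma(\tilde Vx+\tilde c),\qquad \tilde U,\tilde V\in\cQ,\quad \tilde c\in\R^n,
\]
and $\cB_{n,L}$ is the class of compositions of $L$ binary blocks. For an input distribution $\mu$, the worst-case cost of binarization is
\begin{equation}\label{gap}
\mathrm{Gap}(n,L,\mu)=\sup_{F\in\cF_{n,L}}\ \inf_{G\in\cB_{n,L}}\|F-G\|_{L^2(\mu)}.
\end{equation}

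Depth does not help if each matrix is simply projected onto $\cQ$. For example, take ReLU with $U_l=V_l=I$ and $c_l=0$. The projection used by \citet{BLZ} sends $I$ to the matrix with all entries $1/n$. The projected network fixes every $x$ whose coordinates sum to zero, whereas $F(x)=x+((1+1/L)^L-1)\sigma(x)$. At such a point the error is at least $\|\sigma(x)\|$ for every $L$. Unbiased rounding has a different defect: the error in $V_l$ passes through $\sigma$, and so it need not average out over the blocks.

\subsection{The proposed algorithm and related work}

Our algorithm lets several binary blocks cooperate to imitate one floating-point block. The first blocks change the coordinates of the state, so that a sign matrix reads the desired pre-activations. The next ones apply the nonlinearity, and the last ones undo the change of coordinates exactly. With about $j+N_j$ blocks this gives a binary network
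\[
\Phi^{h}_{l,j}(x)\approx x+hf_l^{(j)}(x),\qquad f_l^{(j)}=f_l+\mathcal{O}(2^{-j}),
\]
where $N_j$ controls the error of second order in the step $h$. The precise statement is Lemma \ref{lem:level}.

Using only the finest precision would cost an order of $\log L$ blocks for each imitated block. We therefore write $f_l^{(J)}=f_l^{(0)}+\sum_{j=1}^J(f_l^{(j)}-f_l^{(j-1)})$ and sample the terms at different rates. Coarse terms are cheap and are sampled often. Fine terms are small and are sampled less often. The result is Algorithm \ref{alg:SMB}.

\begin{algorithm}[ht]
\caption{A Stochastic Multilevel Binarization (SMB) Algorithm}
\label{alg:SMB}
\begin{algorithmic}
\STATE {\bf Step 0.} Given a network \eqref{resnet} and an integer $J\ge1$, set $\rho=\sum_l a_l$, $\Lambda=4^J$, $K=\lceil\Lambda^{3/4}\rceil$, $\tau=1/K$, and for $0\le j\le J$,
\begin{equation}\label{params}
m_j=\lceil 2^{-j}\Lambda/K\rceil,\qquad M_j=Km_j,\qquad N_j=\lceil 2^{(j-J)/2}\Lambda/M_j\rceil.
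\end{equation}
Divide $[0,1)$ into consecutive intervals of lengths $a_l/\rho$, and let $l(t)$ be the index of the interval containing $t$. For each pair $(l,j)$, fix $f_l^{(j)}$ and $\Phi^h_{l,j}$ by Lemma \ref{lem:level} with $N=N_j$. Start with the empty network.
\vspace{0.15cm}
\STATE {\bf Step 1.} For $w=0,\dots,K-1$ and, within each $w$, for $j=0,\dots,J$, repeat the following $m_j$ times. Draw a new independent $t$ uniformly from $[w\tau,(w+1)\tau)$ and put $h=\rho/M_j$. Append $\Phi^{h}_{l(t),j}$. If $j\ge1$, also append $\Phi^{-h}_{l(t),j-1}$.
\vspace{0.15cm}
\STATE {\bf Step 2.} Append identity blocks up to the prescribed depth $L$, and output the network $G$.
\end{algorithmic}
\end{algorithm}

Guarantees at a fixed architecture have mainly been obtained for layerwise rounding \citep{LS,ZZS,MS,ZZCS}. With a fixed alphabet, these bounds become small when the layer inputs have low effective dimension, for instance when the width greatly exceeds the number of calibration samples. \citet{DQ} treat the whole network and control the first-order change of the loss under a spectral decay assumption on the gradients. We need no assumption of this kind.

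In approximation theory the architecture is usually allowed to grow. \citet{GL} approximate smooth functions by one-bit networks with freely chosen connections. \citet{SRSP} simulate a ReLU network by pruning a binary network that is wider and deeper by polylogarithmic factors. \citet{OSB} study the exchange of precision for depth. For fully connected binarized networks on real inputs, \citet{YGRC} show that universal approximation fails with one hidden layer and holds with two. The closest work to ours is that of \citet{Sol}, who studies residual computations built from a library of low-bit operations. There the error is measured against a structural floor, and first-order laws in the depth are obtained for targets reachable by the relaxed system. In our setting the scales are free, the target is an arbitrary member of $\cF_{n,L}$, and no floor remains. To our knowledge, the order of \eqref{gap} has not been determined before.

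Several ingredients are classical. Sampling blocks is the argument of Maurey and \citet{Bar}, which \citet{EMW} applied to floating-point residual networks. The allocation of samples is multilevel Monte Carlo \citep{Hei,Gil}. Changes of coordinates that are later undone appear in register programs \citep{BC} and reversible networks \citep{GRUG}. We expand matrices into products of sign matrices in the spirit of \citet{FK}, using Grothendieck's identity as in \citet{AN}. The error feedback in Lemma \ref{lem:level} is that of $\Sigma\Delta$ quantization \citep{DD}.

\subsection{Contributions}

Our results can be summarized as follows.

\begin{itemize}
\item {\bf Algorithm.} Algorithm \ref{alg:SMB} converts a residual network into one with all weight matrices in $\cQ$. It needs neither data nor spare coordinates in the state.

\item {\bf Convergence Analysis.} For even $n\ge8$ and activations such as ReLU, GELU and SiLU, we prove $\mathrm{Gap}(n,L,\mu)\le CL^{-1/2}$ for every $\mu$ with second moment at most one. The constant is absolute, and there is no logarithmic factor.

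\item {\bf Model.} In the same setting and for Lipschitz losses, the optimal value of \eqref{model} exceeds the best loss in $\cF_{n,L}$ by at most $\mathcal{O}(L^{-1/2})$, uniformly in $\lambda$.

\item {\bf Optimality.} For ReLU, Gaussian inputs, large even $n$ and $L\le\sqrt n$, the gap is of order exactly $L^{-1/2}$. In this range no encoding with a bounded number of bits per weight has a better worst-case order than plain signs.
\end{itemize}

Section \ref{sec:conv} constructs the binary networks and states the convergence rate. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:concl} discusses limitations. The proofs are in Appendices \ref{app1} and \ref{app2}.

\section{Binary Estimators and Convergence}\label{sec:conv}

In this section, we first realize linear maps by binary blocks and then realize a residual block at a prescribed precision. Finally, we estimate the error of Algorithm \ref{alg:SMB}. The following assumptions are in force in the whole section.

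\begin{assumption}\label{ass1}
The activation $\sigma$ is $2$-Lipschitz, $\sigma(0)=0$, and $\sigma(t)-\sigma(-t)=t$ for all $t\in\R$.
\end{assumption}

\begin{assumption}\label{ass2}
The network \eqref{resnet} satisfies
\begin{itemize}
\item[(a1)] $n\ge8$ is even;
\item[(a2)] $\|U_l\|,\|V_l\|,\|c_l\|\le1$ for all $l$;
\item[(a3)] $a_l>0$ and $\rho=\sum_la_l\le R$.
\end{itemize}
\end{assumption}

Assumption \ref{ass1} holds for ReLU, GELU and SiLU. We write $C,c$ for absolute positive constants and $C_R$ for constants depending only on $R$. Their values may change between occurrences. We also put $\omega(x)=1+\|x\|$.

Let $k$ be the largest power of two with $k\le n/8$, so that $k>n/16$. Let $I_1,I_2,I_3$ be the first three groups of $k$ coordinates. We write $x_b$ for the restriction of $x$ to $I_b$, and $\iota_b\in\R^{n\times k}$ for the corresponding inclusion.

\subsection{Binary Realization of Linear Maps}

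A bounded number of products of sign matrices approximates any matrix to constant relative accuracy in the spectral norm.

\begin{lemma}\label{lem:sign}
There is an absolute integer $m_*$ with the following property. For every $B\in\R^{p\times q}$ with $p,q\le n$, there are $W_i\in\{\pm1\}^{p\times k}$ and $E_i\in\{\pm1\}^{k\times q}$, $1\le i\le m_*$, such that $\|W_i\|,\|E_i\|\le C\sqrt k$ and
\[
\Big\|B-s\sum_{i=1}^{m_*}W_iE_i\Big\|\le\frac{\|B\|}{4},\qquad s=\frac{\pi\|B\|}{m_*k}.
\]
\end{lemma}

The next lemma provides the changes of coordinates. The word ``computed'' always means exact equality on all of $\R^n$.

\begin{lemma}\label{lem:linear}
Let $j\ge0$ be an integer.
\begin{itemize}
\item[(i)] For $P,P'\in\{-1,0,1\}^{n\times k}$ and $s\in\R$, the map $I+sPP'^{\top}$ is computed by one binary block. In particular, so is the identity.
\item[(ii)] Let $S,S'$ be disjoint sets of coordinates and let $B\in\R^{S\times S'}$ satisfy $\|B\|\le2$. There is $B'$ with $\|B'-B\|\le2^{-j}$ such that the shear $x_S\leftarrow x_S+B'x_{S'}$ and its inverse are each computed by $m_*(j+1)$ binary blocks.
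\item[(iii)] Let $V\in\R^{k\times n}$ satisfy $\|V\|\le1$. There is an invertible matrix $T_0$ such that $T_0$ and $T_0^{-1}$ are each computed by at most $C(j+1)$ binary blocks, and
\[
\|\iota_1^\top T_0-V\|\le C_12^{-j},\qquad \|T_0\|\le C_1,\qquad\|T_0^{-1}\|\le C_12^{j}
\]
for an absolute constant $C_1$.
\end{itemize}
\end{lemma}

The proofs of Lemmas \ref{lem:sign} and \ref{lem:linear} are in Appendix \ref{app1}.

\subsection{Binary Realization of a Residual Block}

Let $H$ be the Sylvester--Hadamard matrix of order $k$, so that $H$ is a sign matrix and $HH^\top=kI$. If $p\in\R^n$ is the state of the network, we describe it by the rotated vector
\[
y=Op,\qquad O=\mathrm{diag}(k^{-1/2}H,\ I_{n-k}).
\]
The orthogonal matrix $O$ is only notation and is never applied by the network.

\begin{lemma}\label{lem:step}
Let $\phi(y)=\sigma(y_1+\bar c)$, where $\bar c\in\R^k$ and $\|\bar c\|\le1$. For every $A\in\R^{n\times k}$ there is $\hat A$ with $\|\hat A-A\|\le\|A\|/2$ and the following property. For every real $h$ with $|h|\|A\|\le2C_1$, there is a network of at most $28m_*$ binary blocks whose action $\Psi$ on $y$ satisfies
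\[
\|\Psi(y)-y-h\hat A\phi(y)\|\le Ch^2\|A\|^2\omega(y)\qquad\text{for all }y\in\R^n.
\]
\end{lemma}

Combining this step with the change of coordinates gives the networks used in Algorithm \ref{alg:SMB}.

\begin{lemma}\label{lem:level}
Let $j\ge0$ and $N\ge1$ be integers, and put $\kappa=1+2^j/N$. For each $l$ there is a $C$-Lipschitz map $f_l^{(j)}:\R^n\to\R^n$ with
\begin{equation}\label{level1}
\|f_l^{(j)}(x)-f_l(x)\|\le C2^{-j}\omega(x)
\end{equation}
and the following property. For every real $h$ with $|h|\kappa\le1$, there is a network $\Phi^h_{l,j}$ of at most $C(j+N)$ binary blocks such that
\begin{equation}\label{level2}
\|\Phi^h_{l,j}(x)-x-hf_l^{(j)}(x)\|\le C\kappa h^2\omega(x)\qquad\text{for all }x\in\R^n.
\end{equation}
The map $f_l^{(j)}$ does not depend on $h$.
\end{lemma}

\begin{remark}
The factor $2^j$ in $\kappa$ comes from working without spare coordinates. The matrix $V_l$ may be singular, while the change of coordinates must be invertible. Undoing it can therefore amplify errors by $2^j$. We compensate with $N$ substeps and error feedback, which cost $\mathcal{O}(j+N)$ blocks. Rounding each substep separately would cost $\mathcal{O}(jN)$ blocks and would leave a logarithm in our final bound.
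\end{remark}

Lemmas \ref{lem:step} and \ref{lem:level} are proved in Appendix \ref{app1}.

\subsection{Convergence Analysis}

Let $\Gamma_w$ be the composition of the blocks that Step 1 appends for a given $w$. The next lemma controls its bias and its second moment.

\begin{lemma}\label{lem:window}
There are an absolute constant $C_0$ and an integer $J_0(R)$ such that the following holds for $J\ge J_0(R)$. Step 1 of Algorithm \ref{alg:SMB} is well defined and appends at most $C_0\Lambda$ blocks. For every $w$ and $z\in\R^n$,
\begin{equation}\label{window}
\Gamma_w(z)=z+\rho\int_{w\tau}^{(w+1)\tau}f_{l(t)}(z)\,dt+\xi_w(z)+r_w(z),
\end{equation}
where
\[
\E\,\xi_w(z)=0,\qquad \E\|\xi_w(z)\|^2\le\frac{C_R\tau}{\Lambda}\,\omega(z)^2,\qquad\|r_w(z)\|\le\frac{C_R\tau}{\sqrt\Lambda}\,\omega(z).
\]
\end{lemma}

Given a depth $L$, we run the algorithm with the largest $J$ such that $C_04^J\le L$. If no such $J\ge J_0(R)$ exists, we output $L$ identity blocks.

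\begin{theorem}[Convergence rate]\label{thm:upper}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold, and let $L\ge1$. The output $G$ of Algorithm \ref{alg:SMB} belongs to $\cB_{n,L}$, and for every $x\in\R^n$,
\begin{equation}\label{rate}
\big(\E\|G(x)-F(x)\|^2\big)^{1/2}\le C_R\Big(\frac1{\sqrt L}+\sum_{l=1}^{L_0}a_l^2\Big)(1+\|x\|).
\end{equation}
In particular, for $F\in\cF_{n,L}$ the right-hand side is at most $CL^{-1/2}(1+\|x\|)$.
\end{theorem}

The original depth $L_0$ enters only through $\sum_la_l^2$, so the theorem also applies when $F$ is much deeper than $G$. Since \eqref{rate} holds at every input, it can be integrated against any data distribution.

\begin{corollary}\label{cor}
Suppose that Assumption \ref{ass1} holds and that $n\ge8$ is even. Let $(x,z)$ be a random input and label, where the law $\mu$ of $x$ satisfies $\E\|x\|^2\le1$. Then $\mathrm{Gap}(n,L,\mu)\le CL^{-1/2}$. Moreover, let $\cL(G)=\E\,\psi(G(x),z)$, where $\psi\ge0$ is $1$-Lipschitz in its first argument. Then
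\begin{equation}\label{values}
\inf_{G\in\cB_{n,L}}\cL(G)\le\inf_{F\in\cF_{n,L}}\cL(F)+\frac{C}{\sqrt L}.
\end{equation}
For every $\lambda>0$, the optimal value of \eqref{model} on this architecture, with unrestricted real weights $W$ and real biases, is at most the right-hand side of \eqref{values}.
\end{corollary}

Lemma \ref{lem:window} is proved in Appendix \ref{app1}. Theorem \ref{thm:upper} and Corollary \ref{cor} are proved in Appendix \ref{app2}.

\section{Optimality of the Rate}\label{sec:lower}

In this section, we compare Algorithm \ref{alg:SMB} with all other ways of storing the network. A network in $\cF_{n,L}$ has $2Ln^2$ weights. Any format with $b$ bits per weight, including vector quantization and pruning, can decode to at most $2^{2bLn^2}$ different maps. The class $\cB_{n,L}$ needs a separate argument, because its scales and biases are arbitrary real numbers.

\begin{theorem}[Lower bound]\label{thm:lower}
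Let $\sigma$ be ReLU and let $\gamma=\mathcal N(0,I_n/n)$. There are absolute constants $c,C,n_0>0$ such that the following holds for even $n\ge n_0$ and $1\le L\le\sqrt n$.
\begin{itemize}
\item[(i)] If $\mathcal G\subset L^2(\gamma;\R^n)$ is a nonempty family of at most $2^{2bLn^2}$ maps, then
\[
\sup_{F\in\cF_{n,L}}\ \min_{G\in\mathcal G}\|F-G\|_{L^2(\gamma)}\ge \frac{c\,2^{-8b}}{\sqrt L}.
\]
\item[(ii)] For binary networks with arbitrary real scales and biases,
\[
\frac{c}{\sqrt L}\le \mathrm{Gap}(n,L,\gamma)\le\frac{C}{\sqrt L}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app2}. The lower bound in (ii) concerns the best binary network, so it applies to every training algorithm, regardless of its running time or the amount of data.

\section{Conclusion}\label{sec:concl}

We have shown that a fully connected residual network of even width, with bounded weights and branches scaled by $1/L$, can be binarized at unchanged width and depth with error $\mathcal{O}(L^{-1/2})$. For wide ReLU networks with $L\le\sqrt n$ this order is optimal in the worst case. In this setting the binary constraint in the three-block model has a vanishing cost, even though projection onto it can have a constant cost.

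The result has several limitations. The constants are large, so it is an asymptotic statement and gives no useful bound at the depth of ResNet-18. The binary network has residual branches much larger than $1/L$, and it relies on cancellations that we analyze in exact arithmetic. Convolutions, normalization layers and binary activations are not covered. Finally, the binary weights are not chosen to be close to the original ones, and we do not know whether STAM or another gradient method finds networks of the same quality.

\appendix

\section{Proofs of Lemmas \ref{lem:sign}, \ref{lem:linear}, \ref{lem:step}, \ref{lem:level} and \ref{lem:window}}\label{app1}

We begin with an estimate for compositions of maps close to the identity.

\begin{lemma}\label{lem:comp}
Let $\Theta_i(x)=x+h_ig_i(x)+e_i(x)$ for $1\le i\le m$. Suppose that $g_i$ is $D$-Lipschitz, $\|g_i(x)\|\le D\omega(x)$ and $\|e_i(x)\|\le\epsilon_i\omega(x)$. Put $\alpha=\sum_i|h_i|$ and $\beta=\sum_i\epsilon_i$, and suppose that $\alpha+\beta\le D$. Then the points $z^0=x$, $z^i=\Theta_i(z^{i-1})$ satisfy $\omega(z^i)\le D'\omega(x)$ and
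\[
\Big\|z^m-x-\sum_ih_ig_i(x)\Big\|\le D'(\alpha^2+\beta)\omega(x),
\]
where $D'$ depends only on $D$.
\end{lemma}

\begin{proof}
We have $\omega(z^i)\le(1+D|h_i|+\epsilon_i)\omega(z^{i-1})$, and hence $\omega(z^i)\le e^{D\alpha+\beta}\omega(x)$. Summing the increments gives $\|z^i-x\|\le(D\alpha+\beta)e^{D\alpha+\beta}\omega(x)$. The vector to be estimated equals
\[
\sum_ih_i\big(g_i(z^{i-1})-g_i(x)\big)+\sum_ie_i(z^{i-1}).
\]
Its norm is at most $\big(D\alpha(D\alpha+\beta)+\beta\big)e^{D\alpha+\beta}\omega(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sign}]
We may assume $\|B\|=1$. (For $B=0$, use the sign matrices obtained for any other matrix.) Let $(g,g')\in\R^p\times\R^q$ be a centered Gaussian vector with identity marginal covariances and $\E gg'^\top=B/2$. Put $u=\mathrm{sign}(g)$ and $v=\mathrm{sign}(g')$. Grothendieck's identity gives
\[
\E uv^\top=\frac2\pi\arcsin(B/2),
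\]
with the arcsine taken entrywise. The spectral norm is submultiplicative for entrywise products, and the Taylor coefficients of $\arcsin$ are nonnegative. Therefore
\[
\|\pi\,\E uv^\top-B\|\le2\big(\arcsin\tfrac12-\tfrac12\big)<\tfrac1{20}.
\]

Each of $u$ and $v$ has independent uniform signs as coordinates. Hence, for $\zeta=(u,v)$ and any unit vector $a$, the variable $\langle a,\zeta\rangle$ is sub-Gaussian with an absolute constant. Take $m_*k\ge m_*n/16$ independent copies $\zeta_t=(u_t,v_t)$. Apply Bernstein's inequality to $\langle a,\zeta_t\rangle^2$, and take a union bound over a $1/4$-net of the sphere with at most $9^{2n}$ points \citep[see][Chapters 2 and 4]{Ver}. For a sufficiently large absolute $m_*$, this gives, with probability at least $1/2$,
\[
\Big\|\frac1{m_*k}\sum_t\zeta_t\zeta_t^\top-\E\zeta\zeta^\top\Big\|\le\frac1{20}.
\]
Fix such a sample and divide it into $m_*$ groups of size $k$. Let $W_i$ have the vectors $u_t$ of group $i$ as columns, and let $E_i$ have the corresponding $v_t^\top$ as rows. The off-diagonal block of the last inequality gives $\|B-s\sum_iW_iE_i\|\le(1+\pi)/20<1/4$. The diagonal blocks give $\|W_i\|^2,\|E_i\|^2\le2m_*k$.
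\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
(i) Two neurons with the same input row, the same bias and opposite output columns cancel. Thus any even number of neurons can be made idle, which settles the case $s=0$. Now let $u,v$ be corresponding columns of $P,P'$. Each is the average of two sign vectors, say $u=(u^1+u^2)/2$ and $v=(v^1+v^2)/2$. By Assumption \ref{ass1},
\[
uv^\top x=\frac14\sum_{a,b\in\{1,2\}}\Big(u^a\sigma(\langle v^b,x\rangle)-u^a\sigma(\langle -v^b,x\rangle)\Big).
\]
This uses eight neurons with sign vectors as input rows and output columns. The $k$ columns use $8k\le n$ neurons with common output scale $|s|/4$. The remaining $n-8k$ neurons are made idle.

(ii) Apply Lemma \ref{lem:sign} to $B$, then to the remainder, and so on, $j+1$ times in total. We obtain a sum $B'$ of $m_*(j+1)$ terms of the form $sWE$, with $\|B-B'\|\le2\cdot4^{-j-1}\le2^{-j}$. By (i), each shear $x_S\leftarrow x_S\pm sWEx_{S'}$ is one block. None of these shears changes $x_{S'}$, so under composition their matrices add exactly.

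(iii) Write $x=(x_1,x_*)$ and $V=(V_1,V_*)$, where $*$ denotes the coordinates outside $I_1$. Since $\dim\ker V_*\ge n-2k\ge k$, there is $B\in\R^{k\times(n-k)}$ with $BB^\top=I$ and $V_*B^\top=0$. Perform the updates
\begin{equation}\label{four}
x_1\leftarrow x_1+Bx_*,\quad x_*\leftarrow x_*-B^\top x_1,\quad x_1\leftarrow2^{-j}x_1,\quad x_1\leftarrow x_1+(V_*-V_1B)x_*
\end{equation}
in this order. In terms of the original $x$, the vector $x_*'$ produced by the second update satisfies $Bx_*'=-x_1$ and $V_*x_*'=V_*x_*$. The final value on $I_1$ is therefore
\[
Vx+2^{-j}(x_1+Bx_*).
\]

Replace the three shears in \eqref{four} by their approximations from (ii), and let $T_0$ be the resulting matrix. Each shear and its inverse have norm at most $4$. The scaling has norm $1$, and its inverse has norm $2^j$. Hence the replacement changes the product by at most $C2^{-j}$, and the three estimates follow. The scaling and its inverse are $I+(2^{\mp j}-1)\iota_1\iota_1^\top$, which are single blocks by (i). So both $T_0$ and $T_0^{-1}$ are computed by $3m_*(j+1)+1$ blocks.
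\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Fix $b\in\{2,3\}$, and let $o$ denote the coordinates outside $I_1\cup I_b$. Let $W\in\R^{n\times k}$ have zero rows on $I_b$ and sign entries elsewhere, with row blocks $W_1$ and $W_o$. Let $E\in\{\pm1\}^{k\times k}$ and $t\in\R$. We claim that seven binary blocks compute
\begin{equation}\label{move}
y\mapsto y+M(W,E,t)\phi(y),\qquad M(W,E,t)=t(\iota_b+k^{-1/2}W)E.
\end{equation}

We may assume $t\ne0$. Let $\one$ be the $k\times(n-2k)$ matrix of ones. First apply to the state $p$ the three shears
\[
p_1\leftarrow p_1-k^{-1}H^\top W_1p_b,\qquad p_o\leftarrow p_o-k^{-1/2}W_op_b,\qquad p_1\leftarrow p_1-k^{-1}H^\top\one p_o.
\]
Each is one block by Lemma \ref{lem:linear}(i). The new state $p'$ satisfies
\[
k^{-1/2}\big(Hp_1'+W_1p_b'+\one p_o'\big)=k^{-1/2}Hp_1=y_1.
\]
Thus $y_1$ is read from $p'$ by a $k\times n$ sign matrix with scale $k^{-1/2}$.

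The fourth block contains each of these $k$ rows twice, with the corresponding entry of $\bar c$ as bias. The two output columns for row $i$ both equal $t/2$ times the $i$-th column of $E$ on $I_b$. Outside $I_b$, one is constant $t/2$ and the other is constant $-t/2$. All other neurons are idle. This block adds $\Delta=tE\phi(y)$ to the coordinates $I_b$ and changes nothing else.

Finally, undo the three shears in reverse order. The net change of $p$ is $\Delta$ on $I_b$, $k^{-1/2}W_o\Delta$ on $o$, and $k^{-1}H^\top W_1\Delta$ on $I_1$. Multiplying by $O$ gives \eqref{move}.

Now assume $A\neq0$, the other case being trivial. Let $A^{(2)}$ be $A$ with the rows in $I_2$ set to zero, and let $A^{(3)}=A-A^{(2)}$. Then $A^{(b)}$ vanishes on $I_b$ and has norm at most $\|A\|$. Apply Lemma \ref{lem:sign} to the rows of $A^{(b)}$ outside $I_b$, for $b=2,3$. We obtain $\hat A$ with $\|\hat A-A\|\le\|A\|/2$. It is a sum of $2m_*$ terms $sWE$, with $W,E$ as above, $\|W\|,\|E\|\le C\sqrt k$ and $0\le s\le C\|A\|/k$. For $t=hs\sqrt k/2$ we have
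\[
hsWE=M(W,E,t)+M(-W,E,-t),
\]
and both matrices on the right have norm at most $C|h|\|A\|$. Compose the resulting $4m_*$ maps \eqref{move}. Since $\phi$ is $2$-Lipschitz and $\|\phi(y)\|\le2\omega(y)$, Lemma \ref{lem:comp} applies with $h_i=h\|A\|$ and $\beta=0$, and it gives the estimate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:level}]
We first treat a group of $k$ neurons, that is, a map $U\sigma(Vx+\bar c)$ with $U\in\R^{n\times k}$, $V\in\R^{k\times n}$ and $\|U\|,\|V\|,\|\bar c\|\le1$. Apply Lemma \ref{lem:linear}(iii) to $k^{-1/2}H^\top V$, and put
\[
T=OT_0,\qquad V'=\iota_1^\top T,\qquad A=TU.
\]
Then $\|V'-V\|\le C_12^{-j}$, $\|A\|\le C_1$ and $\|T^{-1}\|\le C_12^j$.

Let $m=N+2j$ and $D_0=0$. For $1\le i\le m$ define
\[
A_i=D_{i-1}+\frac{1_{\{i\le N\}}}{N}A,\qquad D_i=A_i-\hat A_i,
\]
where $\hat A_i$ is given by Lemma \ref{lem:step}. These matrices do not depend on $h$. Since $\|D_i\|\le\|A_i\|/2$, induction gives $\|A_i\|\le2C_1/N$ and $\|D_i\|\le C_1/N$ for $i\le N$. Afterwards $\|D_i\|$ at least halves at each step. Therefore
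\begin{equation}\label{sums}
\sum_i\|A_i\|\le C,\qquad\sum_i\|A_i\|^2\le\frac CN,\qquad\max_i\|D_i\|\le\frac{C_1}N,\qquad\|D_m\|\le C_14^{-j}.
\end{equation}

The network applies $T_0$, then the networks of Lemma \ref{lem:step} for $A_1,\dots,A_m$ with step $h$, and then $T_0^{-1}$. Lemma \ref{lem:step} is applicable because $|h|\le1$. The total number of blocks is at most $C(j+N)$. In the rotated coordinates we have $y^0=Tx$ and
\[
y^i=y^{i-1}+h\hat A_i\phi_{i-1}+e_i,\qquad\phi_i=\phi(y^i).
\]
By Lemma \ref{lem:comp} and \eqref{sums}, $\omega(y^i)\le C\omega(x)$ for all $i$. Hence
\begin{equation}\label{incr}
\|e_i\|\le Ch^2\|A_i\|^2\omega(x),\qquad\|\phi_i-\phi_{i-1}\|\le C|h|\|A_i\|\omega(x).
\end{equation}

Substitute $\hat A_i=N^{-1}1_{\{i\le N\}}A+D_{i-1}-D_i$ and sum by parts. This gives
\[
y^m=y^0+h(A-D_m)\phi_0+hAr_1+r_2,
\]
where
\[
r_1=\frac1N\sum_{i=1}^N(\phi_{i-1}-\phi_0),\qquad
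r_2=h\sum_{i=1}^mD_i(\phi_i-\phi_{i-1})-hD_m(\phi_m-\phi_0)+\sum_{i=1}^me_i.
\]
From \eqref{sums} and \eqref{incr} we get $\|r_1\|\le C|h|\omega(x)$ and $\|r_2\|\le Ch^2\omega(x)/N$.

Put $U'=U-T^{-1}D_m$, so that $\|U'-U\|\le C2^{-j}$. Since $T^{-1}A=U$ and $\phi_0=\sigma(V'x+\bar c)$, the output of the network is
\[
T^{-1}y^m=x+hU'\sigma(V'x+\bar c)+hUr_1+T^{-1}r_2.
\]
Only $r_2$ is amplified by $T^{-1}$, and the last two terms have total norm at most $C\kappa h^2\omega(x)$.

Finally, divide the $n$ neurons of $f_l$ into at most $16$ groups of size $k$, padding the last group with zeros. Let $f_l^{(j)}$ be the sum of the corresponding maps $U'\sigma(V'x+\bar c)$. It is $C$-Lipschitz and satisfies \eqref{level1}. Let $\Phi^h_{l,j}$ be the composition of the networks for the groups. Lemma \ref{lem:comp} with $\alpha\le16|h|$ and $\beta\le C\kappa h^2\le C$ gives \eqref{level2}.
\end{proof}

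\begin{proof}[Proof of Lemma \ref{lem:window}]
By \eqref{params},
\[
\max\{2^{-j}\Lambda,K\}\le M_j\le2^{-j}\Lambda+K,\qquad
2^{(j-J)/2}\Lambda\le M_jN_j\le2^{(j-J)/2}\Lambda+M_j,
\]
and $M_{j-1}/2\le M_j\le M_{j-1}$ for $j\geq1$. Put $\kappa_j=1+2^j/N_j$ and $\kappa_{-1}=0$. Since $2^J=\sqrt\Lambda$ and $K\ge\Lambda^{3/4}$,
\begin{equation}\label{kappa}
\sum_{j=0}^J\frac{\kappa_j+\kappa_{j-1}}{M_j}\le3\sum_{j=0}^J\frac{\kappa_j}{M_j}\le\frac{3(J+1)}K+\frac3\Lambda\sum_{j=0}^J2^{(j+J)/2}\le\frac C{\sqrt\Lambda}.
\end{equation}
In particular, the condition $|h|\kappa\le1$ of Lemma \ref{lem:level} holds for all appended networks once $J\ge J_0(R)$.

For each $j$, a network of precision $j$ is appended at most $2M_j$ times. The number of blocks is therefore at most
\[
C\sum_{j=0}^JM_j(j+N_j)\le C\sum_{j=0}^J\Big((j+1)(2^{-j}\Lambda+K)+2^{(j-J)/2}\Lambda\Big)\le C_0\Lambda.
\]

Fix $w$, and let $t_{j,i}$, $1\le i\le m_j$, be the times drawn for this $w$. With $f_l^{(-1)}=0$, the sum of the first-order terms in \eqref{level2} is
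\[
Y(z)=\sum_{j=0}^J\frac{\rho}{M_j}\sum_{i=1}^{m_j}\Big(f^{(j)}_{l(t_{j,i})}(z)-f^{(j-1)}_{l(t_{j,i})}(z)\Big).
\]
Note that $m_j=\tau M_j$. We apply Lemma \ref{lem:comp} with $\alpha\le2\rho(J+1)\tau$ and, by \eqref{kappa},
\[
\beta\le C\rho^2\tau\sum_j\frac{\kappa_j+\kappa_{j-1}}{M_j}\le\frac{C_R\tau}{\sqrt\Lambda}.
\]
Since $(J+1)^2\tau\le C\Lambda^{-1/2}$, we obtain $\|\Gamma_w(z)-z-Y(z)\|\le C_R\tau\Lambda^{-1/2}\omega(z)$.

The expectation of $Y(z)$ telescopes:
\[
\E Y(z)=\rho\int_{w\tau}^{(w+1)\tau}f_{l(t)}^{(J)}(z)\,dt.
\]
By \eqref{level1}, this differs from the integral term in \eqref{window} by at most $C_R\tau\Lambda^{-1/2}\omega(z)$. With $\xi_w=Y-\E Y$, the bound on $r_w$ follows. Finally, the summands of $Y(z)$ are independent, and the differences at level $j$ have norm at most $C2^{-j}\omega(z)$. Thus
\[
\E\|\xi_w(z)\|^2\le C\rho^2\tau\sum_{j=0}^J\frac{4^{-j}}{M_j}\,\omega(z)^2\le\frac{C_R\tau}{\Lambda}\,\omega(z)^2. \qedhere
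\]
\end{proof}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:lower}}\label{app2}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If the algorithm returns the identity because $L$ is small, then $L\le C_R$, and \eqref{rate} follows from $\|F(x)-x\|\le C_R\omega(x)$. Otherwise Lemma \ref{lem:window} shows that $G\in\cB_{n,L}$, and the choice of $J$ gives $\Lambda>L/(4C_0)$.

Let $X$ solve $\dot X(t)=\rho f_{l(t)}(X(t))$ on $[0,1]$ with $X(0)=x$. The maps $f_l$ are $2$-Lipschitz and satisfy $\|f_l(z)\|\le2\omega(z)$, so $\omega(X(t))\le C_R\omega(x)$. The recursion \eqref{resnet} is the Euler scheme for this equation, with local error at most $C_Ra_l^2\omega(x)$ at step $l$. Hence
\begin{equation}\label{euler}
\|F(x)-X(1)\|\le C_R\,\omega(x)\sum_la_l^2.
\end{equation}
Similarly, the points $X_w=X(w\tau)$ satisfy
\[
\Big\|X_{w+1}-X_w-\rho\int_{w\tau}^{(w+1)\tau}f_{l(t)}(X_w)\,dt\Big\|\le C_R\tau^2\omega(x).
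\]

Let $z_0=x$ and $z_{w+1}=\Gamma_w(z_w)$, so that $z_K=G(x)$. Put $e_w=z_w-X_w$. Then $\omega(z_w)\le C_R\omega(x)+\|e_w\|$. By \eqref{window} and $\tau\le\Lambda^{-1/2}$,
\[
e_{w+1}=e_w+d_w+\xi_w(z_w)+r_w',
\]
where $d_w$ is determined by $z_w$, and
\[
\|d_w\|\le2R\tau\|e_w\|,\qquad\|r_w'\|\le\frac{C_R\tau}{\sqrt\Lambda}\big(\omega(x)+\|e_w\|\big).
\]
The times drawn for $w$ are independent of $z_w$, so $\xi_w(z_w)$ has conditional mean zero. Therefore
\[
\E\|e_w+d_w+\xi_w(z_w)\|^2\le(1+C_R\tau)\E\|e_w\|^2+\frac{C_R\tau}\Lambda\omega(x)^2.
\]
Using $\|u+v\|^2\le(1+\tau)\|u\|^2+(1+\tau^{-1})\|v\|^2$ with $v=r_w'$, we get
\[
\E\|e_{w+1}\|^2\le(1+C_R\tau)\E\|e_w\|^2+\frac{C_R\tau}\Lambda\omega(x)^2.
\]
Since $e_0=0$ and $K\tau=1$, iteration gives $\E\|e_K\|^2\le C_R\,\omega(x)^2/\Lambda$. Together with \eqref{euler}, this proves \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
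Fix $F\in\cF_{n,L}$, square \eqref{rate} and integrate with respect to $\mu$. Some realization $G$ of the algorithm then satisfies $\|G-F\|_{L^2(\mu)}\le CL^{-1/2}$. The Lipschitz property gives $\cL(G)\le\cL(F)+CL^{-1/2}$. In \eqref{model}, take both $W$ and $\tilde W$ to be the parameters of $G$. The coupling term and the indicator function vanish, which proves the last statement.
\end{proof}

For the lower bound we use two known results. First, $M$ real polynomials of degree at most $\Delta$ in $P\le M$ variables have at most $2(2eM\Delta/P)^P$ patterns of positivity \citep[Theorem 8.3]{AB}. Second, a class of $[0,1]$-valued functions of pseudo-dimension $D$ has, for every probability measure $\nu$ and $0<\eta\le1$, an $\eta$-net in $L^1(\nu)$ with at most $e(D+1)(2e/\eta)^D$ elements \citep{Hau}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $p=n/2$ and write $x=(x',x'')\in\R^p\times\R^p$. Choose orthogonal $p\times p$ matrices $O_1,\dots,O_L$ such that any two rows from different matrices have inner product at most $C\sqrt{(\log n)/n}$ in absolute value. Independent Haar matrices have this property with positive probability, by concentration on the sphere and a union bound over at most $n^3$ pairs.

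For $A=(A_1,\dots,A_L)$ with $A_l\in\R^{p\times p}$ and $\|A_l\|\le1$, define
\[
F_A(x)=\Big(x',\ x''+\frac1L\sum_{l=1}^LA_l\,\sigma(O_lx')\Big).
\]
This map belongs to $\cF_{n,L}$, since each block can read $x'$ and write only to $x''$. It also satisfies $\|F_A(x)\|\le2\|x\|$.

Let $\hat\sigma_r$ be the orthonormal Hermite coefficients of ReLU. For unit vectors $u,v$ and a standard Gaussian vector $g$,
\[
\E\,\sigma(\langle u,g\rangle)\sigma(\langle v,g\rangle)=\sum_{r\ge0}\hat\sigma_r^2\langle u,v\rangle^r.
\]
Let $u,v$ range over the $Lp$ rows of $O_1,\dots,O_L$. Each matrix $(\langle u,v\rangle^r)_{u,v}$ is positive semidefinite. For $r=4$ its diagonal entries are $1$, and its off-diagonal row sums are at most $CLp(\log n)^2/n^2$, which is at most $1/2$ for $L\le\sqrt n$ and $n\ge n_0$. Since $\hat\sigma_4^2=1/(48\pi)$, the Gram matrix of the $Lp$ features is at least $I/(96\pi)$. As $x'$ is distributed like $g/\sqrt n$, we obtain
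\begin{equation}\label{sep}
\|F_A-F_{A'}\|_{L^2(\gamma)}^2\ge\frac{1}{96\pi nL^2}\sum_l\|A_l-A_l'\|_F^2.
\end{equation}

The parameter $A$ ranges over a subset $\mathcal A$ of $\R^d$, where $d=Lp^2=Ln^2/4$. For a small absolute $\alpha>0$, a $p\times p$ matrix with independent entries uniform on $[-\alpha/\sqrt p,\alpha/\sqrt p]$ has norm at most $1$ with probability at least $1/2$ \citep[Theorem 4.4.5]{Ver}. Hence
\[
\mathrm{vol}(\mathcal A)\ge2^{-L}(2\alpha/\sqrt p)^d\ge(\alpha/\sqrt p)^d.
\]

Suppose that every $F_A$ is within $\epsilon$ of a member of $\mathcal G$. By \eqref{sep}, the set $\mathcal A$ is then covered by $|\mathcal G|\le2^{8bd}$ Euclidean balls of radius $C\epsilon L\sqrt n$. A ball of radius $r$ in $\R^d$ has volume at most $(Cr/\sqrt d)^d$. Comparing volumes gives
\[
\frac\alpha{\sqrt p}\le\frac{C\,2^{8b}\epsilon L\sqrt n}{p\sqrt L},
\]
that is, $\epsilon\ge c2^{-8b}L^{-1/2}$. This proves (i), already for the subclass $\{F_A\}$.

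(ii) The upper bound is Corollary \ref{cor}. For the lower bound we reduce the real parameters to a finite family, following the layer-by-layer counting of \citet{BMM}.

Fix the $2Ln^2$ signs of a binary network. There remain $P=L(n+2)$ real parameters $\theta$. Consider the functions
\[
g_\theta(x,i)=\mathrm{clip}_{[-2,2]}\big(G_\theta(x)_i/\|x\|\big),\qquad x\ne0,\quad1\le i\le n.
\]
Suppose that they shatter $D\ge P$ pairs $(x,i)$ with given thresholds. Once the activation patterns of the blocks before $l$ are fixed at these $D$ inputs, the $Dn$ pre-activations of block $l$ are polynomials in $\theta$ of degree at most $2L$. Once all patterns are fixed, the same holds for the $D$ outputs. Applying the polynomial bound $L+1$ times gives
\[
2^D\le\big(2(4eDnL)^P\big)^{L+1}.
\]
Hence the pseudo-dimension is at most $CPL\log n\le CL^2n\log n$.

Let $\nu$ be the product of the probability measure $\|x\|^2\gamma(dx)$ and the uniform measure on $\{1,\dots,n\}$. To a function $g(x,i)$ associate the map $\bar g(x)=\|x\|\,(g(x,i))_{i\le n}$. For $g,g'$ with values in $[-2,2]$,
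\[
\|\bar g-\bar g'\|_{L^2(\gamma)}^2=n\|g-g'\|^2_{L^2(\nu)}\le4n\|g-g'\|_{L^1(\nu)}.
\]
For each choice of signs, take an $n^{-3}$-net of $\{g_\theta\}$ in $L^1(\nu)$ with values in $[-2,2]$, and let $\mathcal G$ consist of all the associated maps. Every $\bar g_\theta$ is within $2/n$ of $\mathcal G$ in $L^2(\gamma)$. For $L\le\sqrt n$ and $n\ge n_0$,
\[
\log_2|\mathcal G|\le2Ln^2+CL^2n(\log n)^2\le4Ln^2.
\]

Since $\|F_A(x)\|\le2\|x\|$, clipping does not increase the distance to $F_A$. So if every $F_A$ is within $\epsilon$ of a binary network, then every $F_A$ is within $\epsilon+2/n$ of $\mathcal G$. Part (i) with $b=2$ gives $\epsilon+2/n\ge cL^{-1/2}$. Because $L^{-1/2}\ge n^{-1/4}$, the term $2/n$ is absorbed for large $n_0$. This completes the proof.
\end{proof}

\end{document}
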